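# How Much Does Local Adaptivity Help? Heterogeneous Best Arm Identification under Every Communication Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification by agents that sample from different distributions and seek the arm with the highest aggregated mean. For every communication schedule, and all agent weights and sample budgets, we determine up to logarithmic factors how hard an instance the agents can solve. The answer is given by one linear recurrence. Karpov and Zhang showed that, for agents of equal weight and speed, adapting within a round does not reduce the round complexity. We find the limit of this phenomenon: local adaptivity gives a polynomial gain exactly when one agent dominates the estimation variance by a polynomial factor. We also obtain the round complexity on every network, and the optimal use of a given number of messages.

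## 1 Introduction

In collaborative learning (CL), several agents explore in parallel and occasionally exchange what they have seen. Between exchanges, an agent can react to its own observations. This *local adaptivity* is powerful when all agents face the same environment [TZZ19]. Karpov and Zhang [KZ24] proved that it loses its power in heterogeneous environments. With $K$ agents, $n$ arms and $R$ rounds, best arm identification (BAI) on instances of complexity $H$ requires time $Hn^{\Omega(1/R)}/K$, and a non-adaptive algorithm achieves $\tilde O(Hn^{1/R}/K)$.

Their agents have equal weights and speeds, and everyone hears everyone after each round. We ask how far their lower bound extends once this symmetry is removed. Our answer is the following: *an agent can eliminate arms only as finely as the latest reports of the other agents allow, and for any schedule this is the only obstacle created by limited communication.*

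**Best Arm Identification in Heterogeneous Environments.** There are $n\ge2$ arms and $K\ge2$ agents. The agents have known weights $w_k>0$ that sum to $1$. When agent $k$ pulls arm $i$, it receives an independent sample from a distribution on $[0,1]$ with mean $\mu_{i,k}$. The global mean of arm $i$ is $\mu_i=\sum_k w_k\mu_{i,k}$. We assume a unique best arm $i_*$, and define the complexity of an instance $I$ by
$$H(I)=\sum_{i\ne i_*}\Delta_i^{-2},\qquad \Delta_i=\mu_{i_*}-\mu_i .$$

**The Collaborative Learning Model.** The agents pull arms in rounds $0,1,\dots,R$. Communication *phase* $r$ takes place between rounds $r-1$ and $r$, and is described by a directed graph $G_r$. In this phase, simultaneously for all $(j,k)\in G_r$, agent $j$ sends agent $k$ a message of any length. The *schedule* $(G_1,\dots,G_R)$ is fixed in advance.

Agent $k$ makes at most $T_k$ pulls in total, and the agents share randomness. At the end, every agent in a given nonempty set $O$ must output $i_*$. By default $O=[K]$. An algorithm *solves complexity $H$* if it succeeds with probability at least $0.99$ whenever $H(I)\le H$. It is *non-adaptive* if the pulls of each round are fixed when the round starts.

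Note that $R$ counts communication phases. The $R$-round algorithm of [KZ24] aggregates after each of its rounds, so it has $R$ phases.

**The Capacity of a Schedule.** A *node* is a pair $(k,r)$ of an agent and a round. Write $e\preceq f$ if $f$ can be reached from $e$ by zero or more steps $(j,r-1)\to(k,r)$, each with $j=k$ or $(j,k)\in G_r$. A node $f$ is *informed* if every agent $j$ has a node $e\preceq f$. In that case $f_j$ denotes the latest such node of agent $j$.

We assume that the output nodes $(k,R)$, $k\in O$, are informed. Otherwise some output agent never hears from some agent $j$. It then cannot separate two leading arms that differ only at $j$, even at complexity $n/w_j^2$.

For a parameter $\lambda>0$, put $p_k=\lambda w_k^2/T_k$ and $P=\sum_kp_k$. For a node $f=(k,r)$, define
$$
N(f)=\begin{cases} n & \text{if $f$ is not informed},\\[2pt] \sum_{j\ne k}p_j\,N(f_j) & \text{if $f$ is informed}.\end{cases}\tag{1}
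$$
Call $\lambda$ *feasible* if $P\le1$ and $N(k,R)\le1$ for all $k\in O$. These quantities increase continuously from $0$ with $\lambda$. Hence there is a largest feasible value $H^\star$, which we call the *capacity*. Scaling all budgets by a common factor scales $H^\star$ by that factor.

**Our Results.** Let $L=\lceil\log_2n\rceil+1$ and $w_{\min}=\min_kw_k$. Our main result is a lower bound for fully adaptive algorithms.

**Theorem 1 (Main Theorem).** *There is an absolute constant $C$ such that the following holds for all schedules, weights and budgets with $H^\star\ge Cn^2/w_{\min}^4$. For every algorithm, there is a Bernoulli instance with $H(I)\le CL^5H^\star$ on which it succeeds with probability less than $3/4$.*

It is matched by an algorithm.

**Theorem 2.** *If $T_k\ge8n$ for all $k$, there is an algorithm that succeeds on every instance $I$ with probability at least $1-nKL\exp\!\big(-H^\star/(8L\,H(I))\big)$.*

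Call $H$ *large* if $H\ge(n/w_{\min})^c$, where $c$ is a sufficiently large absolute constant. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nK)$.

**Corollary 3.** *There is $\Lambda=\Theta(\log^5(nK))$ such that, for large $H$, complexity $H$ can be solved if $H^\star\ge\Lambda H$, and cannot be solved if $H^\star\le H/\Lambda$.*

We evaluate the capacity in three settings. The first keeps the all-to-all communication of [KZ24]. Agent $k$ makes $s_k$ pulls per unit time, and the running time is the sum of the round lengths. Put
$$v_k=w_k^2/s_k,\qquad V=\sum_kv_k,\qquad \gamma=1-\max_k v_k/V .$$
Thus $v_k$ measures agent $k$'s contribution to the variance of an estimate of a global mean, and $\gamma$ is small when one agent dominates.

**Theorem 4 (Local adaptivity).** *With $R\ge1$ all-to-all phases and large $H$, the optimal time for solving complexity $H$ is*
$$\tilde\Theta\Big(HV\cdot\max\big\{1,\ (n\gamma^{\lfloor R/2\rfloor})^{1/R}\big\}\Big).$$
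*For non-adaptive algorithms it is $\tilde\Theta(HVn^{1/R})$.*

Up to logarithmic factors, local adaptivity therefore gains exactly $\min\{n^{1/R},\gamma^{-\lfloor R/2\rfloor/R}\}$.

- For equal agents, $\gamma\ge1/2$ and there is no gain. Here the theorem raises the lower bound exponent of [KZ24], which is $1/(25R)$ for two agents, to $1/R$.
- For two equally weighted agents of speeds $1$ and $n$, an adaptive algorithm achieves time $\tilde O(H)$ with **two** phases. A non-adaptive algorithm needs time $\tilde\Theta(H\sqrt n)$ with two phases, and needs $\Omega(\log n/\log\log n)$ phases to reach $\tilde O(H)$.

Next, suppose that every phase uses the same connected undirected graph $G$, with distance $d$ and diameter $D$. Let $\mathbf A(x)$ be the $K\times K$ matrix with zero diagonal and off-diagonal entries $x^{d(j,k)}$. For $b\ge1$, let $x_G(b)>1$ be the value of $x$ at which the largest eigenvalue of $\mathbf A(x)$ equals $bK$.

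**Theorem 5 (Networks).** *Let the weights be equal, let $H$ be large, and give each agent $BH/K$ pulls, where $B\ge\Lambda^2$. Put $\epsilon=\ln\Lambda/\ln B$. The least number $R$ of phases needed to solve complexity $H$ satisfies*
$$\max\Big\{D,\ \frac{\ln n}{(1+\epsilon)\ln x_G(B)}\Big\}\ \le\ R\ \le\ \frac{\ln n}{(1-\epsilon)\ln x_G(B)}+2D+1 .$$

The diameter alone does not determine the answer. Take $K=n=2^D$ and $B=\Lambda^2$. The hypercube needs $\Theta(\log^2n/\log\log n)$ phases. A clique with a pendant path, of the same size and diameter, needs only $\Theta(\log n)$.

Finally, define the *depth* of a node $f=(k,r)$ as follows. If $f$ is not informed, $h(f)=0$. Otherwise $h(f)=1+\min_{j\ne k}h(f_j)$. The depth of the schedule is $h=\min_{k\in O}h(k,R)$.

**Theorem 6 (Messages).** *Let $K$ be constant, with equal weights and equal budgets. For any schedule of depth $h$ and large $H$, the optimal budget for solving complexity $H$ is $\tilde\Theta(Hn^{1/h})$. With $M\ge K-1$ point-to-point messages and one output agent, the largest possible depth is $\lfloor M/(K-1)\rfloor$, and a token ring attains it.*

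Theorems 5 and 6 measure pulls per agent, not synchronous running time. We do not treat schedules chosen from the observed rewards, and we have not optimized the logarithmic factors.

### 1.1 Related Work

Multi-agent BAI was studied in [HKK+13], and round-time tradeoffs for homogeneous agents were obtained in [TZZ19]. Our closest predecessor is [KZ24]. We take from [TZZ19, KZ24] the use of geometrically shrinking groups of arms with geometrically shrinking gaps. The hard instance of [KZ24] makes two agents take turns, and the restriction $j\ne k$ in (1) is a general form of this alternation. Our prior and our induction differ from theirs. Our algorithm builds on successive halving [KKS13] and on the elimination algorithm of [KZ24].

Réda, Vakili and Kaufmann [RVK22] studied weighted agents at fixed confidence. The variance expression $\sum_kw_k^2/t_k$ appears in their bounds, but their lower bound allows communication after every pull. Fixed-confidence BAI with agents that see different subsets of the arms is studied in [CKTC22], and the bit complexity of collaborative BAI in [KZ23].

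The order $\preceq$ is Lamport's causal order [Lam78]. The depth of a schedule corresponds to the depth of knowledge in epistemic gossip. The message count in Theorem 6 is essentially the one found for one-way gossip by Cooper et al. [CHM+16]; what we add is that depth determines the sample complexity.

## 2 Technical Overview of the Main Result

We ignore logarithmic factors in this section.

**Where the Recurrence Comes From.** Think of $N(f)$ as the number of arms that are still candidates at node $f$. If agent $j$ has $N(f_j)$ candidates, it can pull each of them $T_j/N(f_j)$ times. However often agent $k$ pulls an arm, the reports it has received then leave variance
$$u=\sum_{j\ne k}w_j^2N(f_j)/T_j$$
in the global mean. An instance of complexity $H$ can have $Hu$ arms with squared gap about $u$. This gives (1). Agent $k$'s own term is absent because local adaptivity lets it concentrate its pulls as its candidate set shrinks.

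**Hiding the Global Means.** An agent may pull a random subset of its candidates very heavily. With many agents, some will therefore learn their local mean of the best arm almost exactly. This defeats a change of measure in which the perturbation of the local means is fixed in advance.

We instead add Gaussian offsets to the local parameters, conditioned to cancel in the weighted sum. Averaging over a nuisance parameter is a standard device. Here it gives an exact likelihood ratio, controlled by the *realized* value of $\sum_jw_j^2/t_j$, where $t_j$ counts agent $j$'s pulls on the best arm. Heavy pulling by some agents then does little as long as others remain ignorant.

**Induction on Scales.** We show that node $f$ cannot tell the best arm from one of about $N(f)$ identical decoys. Hence it is unlikely to pull the best arm much more than a decoy, which keeps later nodes ignorant too.

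A union bound over nodes would lose factors of $K$ and $R$. We avoid the first by a weighted Markov inequality. We avoid the second by noting that, when $P\le1/4$, half of the sum in (1) comes from nodes with at least twice as many candidates. The induction thus has depth at most $L$ for every schedule.

## 3 The Impossibility Result

In this section and the next, $p_k$, $P$ and $N$ are evaluated at $\lambda=H^\star$. In particular $P\le1$.

**Fact 7.** *We have $N(f)\le n$ for every node $f$, and $N(k,r)$ is nonincreasing in $r$.*

*Proof.* Both claims follow by induction on the round. The first uses $P\le1$. For the second, there is nothing to prove if $(k,r)$ is not informed. Otherwise, moving from $(k,r)$ to $(k,r+1)$ replaces each $f_j$ in (1) by a node of agent $j$ that is no earlier. ∎

We use the following notation.

- $\eta=1/(15L)$ and $\beta=\eta^4/16$.
- $t_0=H^\star w_{\min}^2/n$. Since $p_j\le1$, we have $t_0\le T_j/n$ for all $j$.
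- $\bar m$ is the largest power of two with $2\bar m\le n$, so $n<4\bar m$.
- The *levels* are $m=1,2,4,\dots,\bar m$. There are at most $L-1$ of them.
- $\delta_m=\sqrt{\beta m/H^\star}$.

### 3.1 The Hard Input Distribution and Its Properties

Create $n$ slots. One *special* slot has value $0$. For each level $m$, there are $m$ slots of value $-\delta_m$. The remaining $n-2\bar m$ slots have value $-\delta_{\bar m}$. The distribution $\nu_*$ is generated as follows.

1. Assign the slots to the arms uniformly at random. Let $g_i$ be the value of arm $i$. In this section, $i_*$ denotes the arm in the special slot.
2. Independently for each arm $i$, draw $\theta_i\in\mathbb R^K$ with i.i.d. $\mathcal N(0,1/t_0)$ coordinates, conditioned on $\sum_kw_k\theta_{i,k}=g_i$.
3. When agent $k$ pulls arm $i$, draw $X\sim\mathcal N(\theta_{i,k},1)$ and return $\mathbf 1\{X>0\}$.

The rewards are Bernoulli with means $\Phi(\theta_{i,k})$, where $\Phi$ is the standard normal distribution function. For a level $m$, let $\nu_m$ be the same distribution except that the special slot has value $-\delta_m$.

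**Lemma 8.** *Under $\nu_*$, with probability at least $0.95$, the arm $i_*$ is the unique best arm and $H(I)\le8\pi(L+1)H^\star/\beta$.*

*Proof.* Given $g_i$, the variable $\theta_{i,k}$ is Gaussian with variance at most $1/t_0$. Its mean is $g_iw_k/\|w\|_2^2$, which has absolute value at most $\delta_{\bar m}/w_{\min}\le t_0^{-1/2}$. Put $\kappa=1+\sqrt{2\ln(40nK)}$. By a union bound, with probability at least $0.95$ we have $|\theta_{i,k}|\le\kappa t_0^{-1/2}$ for all $i,k$.

Since $|\sqrt{2\pi}(\Phi(z)-\tfrac12)-z|\le|z|^3/6$, on this event
$$\big|\sqrt{2\pi}(\mu_i-\tfrac12)-g_i\big|\le\kappa^3t_0^{-3/2}/6\le\delta_1/4 .$$
The last inequality holds once $H^\star\ge\kappa^3\beta^{-1/2}n^{3/2}/w_{\min}^3$. This follows from the hypothesis of Theorem 1, because $\kappa^3\beta^{-1/2}=O(\sqrt{nK})$ and $K\le1/w_{\min}$.

An arm of value $-\delta_m$ therefore has gap at least $\delta_m/(2\sqrt{2\pi})$. The $m$ slots of level $m$ contribute at most $8\pi H^\star/\beta$ to $H(I)$. The fewer than $2\bar m$ remaining slots contribute at most twice this amount. ∎

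**Lemma 9.** *Under $\nu_m$, agent $j$ pulls $i_*$ at most $T_j/m$ times in expectation, and any given agent outputs $i_*$ with probability at most $1/2$.*

*Proof.* Condition on $(g_1,\dots,g_n)$. Then $i_*$ is uniform among the arms of value $-\delta_m$, of which there are at least $m+1$. It is also independent of the parameters $\theta$ and of the execution. ∎

### 3.2 What a Node Can Distinguish

The *view* $W_f$ of a node $f$ consists of the algorithm's random seed and all pulls made at nodes $e\preceq f$, together with their Gaussian values $X$. It determines everything the agent does at $f$.

Let $\mathrm{TV}_m(f)$ be the total variation distance between the laws of the pair (slot assignment, $W_f$) under $\nu_*$ and under $\nu_m$. Let $t_j(f)$ be the number of pulls of $i_*$ by agent $j$ in $W_f$, and put
$$U(f)=\sum_{j\in[K]}\frac{w_j^2}{t_0+t_j(f)} .$$

**Lemma 10.** *For every node $f$ and level $m$,*
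$$\mathrm{TV}_m(f)\le\eta+\Pr_{\nu_*}\big[U(f)<\delta_m^2/\eta^2\big].$$

*Proof.* Fix the slot assignment and the seed; we average over them at the end. For real $g$, let $\mathbb P_g$ be the law of $W_f$ when the special slot has value $g$.

List the pulls in $W_f$ by round, then by agent, then in local order. Since $\preceq$ is transitive, the earlier entries determine whether there is a next entry, and which agent and arm it involves. Given $\theta$, the density of the list is therefore the product of the Gaussian densities of its samples. After integrating over the independent vectors $\theta_i$, the density is a product with one factor per arm. Only the factor of $i_*$ depends on $g$.

To compute this factor, consider the unconditioned prior on $\theta_{i_*}$. Under it, $\sum_jw_j\theta_{i_*,j}$ has law $\mathcal N(0,U_0)$, where $U_0=\|w\|_2^2/t_0$. Multiplying by the likelihood of the listed samples gives a Gaussian posterior with independent coordinates of variances $1/(t_0+t_j(f))$. The weighted sum thus has posterior $\mathcal N(\hat g,U)$, where $U=U(f)$ and $\hat g$ is a function of the list.

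By Bayes' rule, the factor of $i_*$ is proportional, as a function of $g$, to the ratio of this posterior density to the prior density at $g$. Hence, for all real $g$,
$$\ell_g:=\frac{d\mathbb P_g}{d\mathbb P_0}=\exp\big(gS-g^2Q/2\big),\qquad S=\frac{\hat g}{U},\quad Q=\frac1U-\frac1{U_0}\in\Big[0,\frac1U\Big].$$

Now take $g=-\delta_m$, and let $\mathcal E$ be the event $U\ge g^2/\eta^2$. On $\mathcal E$ we have $g^2Q\le\eta^2$. Using $1-z\le-\ln z$ and $z_+\le e^{z-1}$, on $\mathcal E$ we get
$$(1-\ell_g)_+\le(-gS)_++\frac{\eta^2}2\le\eta\,e^{-gS/\eta-1}+\frac{\eta^2}2\le\eta\,e^{-1/2}\,\ell_{-g/\eta}+\frac{\eta^2}2 .$$
Since $\mathbb E_0[\ell_{-g/\eta}]=1$, the total variation distance between $\mathbb P_0$ and $\mathbb P_g$ is
$$\mathbb E_0(1-\ell_g)_+\le\mathbb P_0[\neg\mathcal E]+\eta e^{-1/2}+\eta^2/2\le\mathbb P_0[\neg\mathcal E]+\eta .\qquad∎$$

### 3.3 The Lower Bound

For a node $f$ with $N(f)\ge1$, let $m(f)$ be the largest level that is at most $N(f)$. Let $\sigma(f)=\lfloor\log_2(n/N(f))\rfloor$. By Fact 7,
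$$N(f)/4\le m(f)\le N(f),\qquad 0\le\sigma(f)\le L-1 .$$

**Lemma 11.** *Suppose $P\le1/4$. Every node $f$ with $N(f)\ge1$ satisfies*
$$\mathrm{TV}_{m(f)}(f)\le3\eta\,(\sigma(f)+1)\le1/5 .$$

*Proof.* The second inequality follows from $3\eta L=1/5$. We prove the first by induction on the round of $f$.

**The Base Case.** Suppose $f$ is not informed, as is true of all nodes in round $0$. Then $t_j(f)=0$ for some $j$, so
$$U(f)\ge w_{\min}^2/t_0=n/H^\star\ge\delta_{m(f)}^2/\eta^2 .$$
Lemma 10 gives $\mathrm{TV}_{m(f)}(f)\le\eta$.

**The Induction Step.** Let $f=(k,r)$ be informed. Put $a_j=p_jN(f_j)$ and $J=\{j\ne k:N(f_j)\ge2N(f)\}$. The agents outside $J$ contribute at most $2P\,N(f)\le N(f)/2$ to (1). Therefore
$$\sum_{j\in J}a_j\ge N(f)/2.\tag2$$
For $j\in J$, the node $f_j$ lies in an earlier round, $N(f_j)\ge1$, and $\sigma(f_j)\le\sigma(f)-1$.

Call $j\in J$ *heavy* if $t_j(f)>4T_j/(\eta N(f_j))$, and *light* otherwise. Since $t_j(f)=t_j(f_j)$, whether $j$ is heavy is determined by the slot assignment and $W_{f_j}$.

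Under $\nu_{m(f_j)}$, Lemma 9 gives $\mathbb E[t_j(f)]\le4T_j/N(f_j)$, so $j$ is heavy with probability at most $\eta$. By the induction hypothesis at $f_j$,
$$\Pr_{\nu_*}[j\text{ is heavy}]\le q:=\eta+3\eta\,\sigma(f)\le1/5 .$$
Apply Markov's inequality to $\sum_{j\text{ heavy}}a_j$. Under $\nu_*$, except with probability $q/(1-\eta)\le q+\eta$, the heavy agents carry at most a $1-\eta$ fraction of the sum in (2). In that case
$$\sum_{j\text{ light}}a_j\ge\eta N(f)/2.\tag3$$

Recall that $t_0\le T_j/n\le T_j/N(f_j)$. A light agent therefore has $t_0+t_j(f)\le8T_j/(\eta N(f_j))$. Whenever (3) holds,
$$U(f)\ge\sum_{j\text{ light}}\frac{\eta\,w_j^2N(f_j)}{8T_j}=\frac{\eta}{8H^\star}\sum_{j\text{ light}}a_j\ge\frac{\eta^2N(f)}{16H^\star}\ge\frac{\delta_{m(f)}^2}{\eta^2}.$$
Lemma 10 now gives $\mathrm{TV}_{m(f)}(f)\le\eta+(q+\eta)=3\eta(\sigma(f)+1)$. ∎

**Putting Things Together (Proof of Theorem 1).** We first find an output node $f$ with $\mathrm{TV}_1(f)\le1/5$.

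- If $P\le1/4$, the maximality of $H^\star$ gives an output node with $N(f)=1$. Lemma 11 applies with $m(f)=1$.
- If $P>1/4$, take any output node. Since $t_0+t_j(f)\le2T_j$ for all $j$, we have $U(f)\ge P/(2H^\star)\ge\delta_1^2/\eta^2$. Lemma 10 applies.

By Lemma 9, the agent at $f$ outputs $i_*$ with probability at most $1/2$ under $\nu_1$. Hence it does so with probability at most $0.7$ under $\nu_*$.

Suppose the algorithm succeeded with probability at least $3/4$ on all Bernoulli instances of complexity at most $8\pi(L+1)H^\star/\beta=O(L^5H^\star)$. By Lemma 8, that agent would output $i_*$ under $\nu_*$ with probability at least $0.95\cdot0.75>0.7$. This is a contradiction. ∎

## 4 The Algorithm

Each agent repeatedly halves its own candidate set, stopping at the size prescribed by (1). Let $\bar N(f)$ be the least element of $\{1,2,4,\dots\}$ that is at least $N(f)$. Then $\bar N(f)\le1+2N(f)$ and $\bar N(k,0)=2^{L-1}$. By Fact 7, $\bar N(k,r)$ is nonincreasing in $r$.

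Put $q_k(m)=\lceil T_k/(2Lm)\rceil$. Let $\hat\mu_{i,j}(t)$ be the average of agent $j$'s first $t$ samples of arm $i$.

**Algorithm 1 (agent $k$).**

1. In round $0$, set $m\leftarrow2^{L-1}$ and $\mathcal C\leftarrow[n]$. Pull each arm $q_k(m)$ times.
2. In each phase, send all known samples and candidate sets along the available edges.
3. At node $f=(k,r)$ with $r\ge1$, repeat the following while $m>\bar N(f)$.
   - For each $j\ne k$, intersect $\mathcal C$ with the candidate set that agent $j$ held at the end of $f_j$.
   - For $i\in\mathcal C$, compute $\hat\mu_i=w_k\hat\mu_{i,k}(q_k(m))+\sum_{j\ne k}w_j\hat\mu_{i,j}\big(q_j(\bar N(f_j))\big)$.
   - Set $m\leftarrow m/2$. Keep the $m$ arms of $\mathcal C$ with the highest $\hat\mu_i$, or all of them if there are fewer.
   - Pull each kept arm until it has $q_k(m)$ samples.
4. If $k\in O$, output the arm in $\mathcal C$, or any arm if $\mathcal C$ is empty.

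For the analysis, imagine that all samples are drawn in advance, so that $\hat\mu_{i,j}(t)$ is defined for every arm.

**Lemma 12.** *Fix positive integers $t_1,\dots,t_K$ and $m$. Put $u=\sum_jw_j^2/t_j$ and $\hat\mu_i=\sum_jw_j\hat\mu_{i,j}(t_j)$. With probability at least $1-n\exp(-m/(uH(I)))$, fewer than $m$ arms $i\ne i_*$ satisfy $\hat\mu_i\ge\hat\mu_{i_*}$.*

*Proof.* By the definition of $H(I)$, fewer than $m$ suboptimal arms have $\Delta_i^2<m/H(I)$. For any other suboptimal arm, $\hat\mu_i-\hat\mu_{i_*}$ has mean $-\Delta_i$. It is a sum of independent terms whose squared ranges add up to $2u$. By Hoeffding's inequality, it is nonnegative with probability at most $e^{-\Delta_i^2/u}\le e^{-m/(uH(I))}$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* At the end of each node $f=(k,r)$, we have $|\mathcal C|\le m=\bar N(f)$, and agent $k$ has $q_k(m)$ samples of each arm in $\mathcal C$. If the loop is entered at $f$, then $N(f)\le2^{L-2}<n$, so $f$ is informed. Thus all estimates used by the algorithm are available.

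Summing over the $L$ possible values of $m$, agent $k$ makes at most
$$\sum_m m\,q_k(m)\le T_k/2+2^L\le T_k/2+4n\le T_k$$
pulls.

Consider an iteration at $f$ that halves from $2m$ to $m$. Then $m\ge\max\{1,N(f)\}$. The sample sizes are deterministic, and the corresponding value of $u$ satisfies
$$u\le\frac{2L}{H^\star}\Big(2mp_k+\sum_{j\ne k}p_j\bar N(f_j)\Big)\le\frac{2L}{H^\star}\Big(2mp_k+\sum_{j\ne k}p_j+2N(f)\Big)\le\frac{8Lm}{H^\star}.$$
There are at most $KL$ iterations in total. By Lemma 12, with the claimed probability, in every iteration fewer than $m$ other arms tie or beat $i_*$. On this event, induction over the execution shows that $i_*$ never leaves any candidate set. Every output agent ends with $m=1$, and so outputs $i_*$. ∎

*Proof of Corollary 3.* If $H^\star\ge\Lambda H$, then $T_k\ge H^\star w_k^2\ge8n$, and Theorem 2 applies. If $H^\star\le H/\Lambda$, scale up all budgets until $H^\star=H/\Lambda$. This only helps the algorithm, and Theorem 1 then applies. ∎

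## 5 Evaluating the Capacity

### 5.1 Unequal Agents (Proof of Theorem 4)

**Adaptive Algorithms.** Take $T_k=s_kT$, so that $P=\lambda V/T$ and $\max_kp_k=(1-\gamma)P$. Unrolling (1) gives
$$N(k,R)=n\sum p_{k_1}\cdots p_{k_R},$$
where the sum is over sequences with no two consecutive entries equal and with $k_R\ne k$.

For an upper bound, group the positions into $\lfloor R/2\rfloor$ consecutive pairs, with one left over if $R$ is odd. Since $\sum_{j\ne j'}p_jp_{j'}=P^2-\sum_jp_j^2\le2\gamma P^2$, we get
$$N(k,R)\le n(2P)^R\gamma^{\lfloor R/2\rfloor}.$$

For a lower bound, split the agents into groups $A_1$ and $A_2$ whose $p$-values sum to at least $P/3$ and $\gamma P/3$, respectively. If some agent has $p_j\ge2P/3$, take $A_1=\{j\}$. Otherwise, adding agents in decreasing order of $p_j$ yields a group with sum in $[P/3,2P/3]$. Choose $k\in A_2$, and keep only the sequences that alternate between the groups and end in $A_1$. This gives
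$$N(k,R)\ge n(P/3)^R\gamma^{\lfloor R/2\rfloor}.$$
Hence, with absolute constants,
$$H^\star=\Theta\Big(\frac{T}{V\max\{1,(n\gamma^{\lfloor R/2\rfloor})^{1/R}\}}\Big).$$

An algorithm with running time $T$ respects the budgets $s_kT$. Conversely, an algorithm with these budgets runs in time at most $(R+1)T$. Corollary 3 therefore proves the claim for $R\le L$. For $R>L$ the lower bound is unchanged. The upper bound follows by using only $L$ phases, because $n^{1/L}\le2$.

**Non-Adaptive Algorithms.** For the upper bound, we may again assume $R\le L$. We use the algorithm of [KZ24] with weights. Let $m_r=\lceil n^{1-r/R}\rceil$. In round $r<R$, agent $k$ draws $\lceil s_kT/(2Rm_r)\rceil$ fresh samples of each of the $m_r$ remaining arms. After the next phase, all agents keep the best $m_{r+1}$.

For large $H$ and $T\ge HV$ we have $s_kT\ge2Rn$, so this takes time at most $T$. In round $r$ we have $u\le2Rm_rV/T$. By Lemma 12, the failure probability is at most $nR\exp(-T/(4RHVn^{1/R}))$. Thus time $\tilde O(HVn^{1/R})$ suffices.

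For the lower bound, the adaptive bound is enough when $\gamma\ge1/2$. Otherwise, say $p_1>P/2$. Replace agent $1$ by two twins, each with weight $w_1/2$ and budget $T_1$, and let $O=\{2\}$.

A non-adaptive algorithm for the original system can be simulated in the new one. Whenever agent $1$ would pull an arm in a round $r<R$, both twins pull it. After the next phase, everyone treats the average of the two outcomes as agent $1$'s sample. This sample lies in $[0,1]$, and the global means are preserved. The twins need not see each other's outcomes during a round, because the pulls were fixed at its start. Agent $2$'s output does not depend on agent $1$'s pulls in round $R$.

In the new system each twin has parameter $p_1/4>P/8$, where $P=\lambda V/T$ as before. Alternating between the twins gives $N(2,R)\ge n(P/8)^R$. The new capacity is thus at most $8T/(Vn^{1/R})$, and Corollary 3 gives the lower bound. ∎

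### 5.2 Networks (Proof of Theorem 5)

The output nodes are informed exactly when $R\ge D$, so $D$ phases are necessary. For $b\ge1$, take $\lambda=BH/b$, so that $p_k=1/(bK)$ and $P\le1$. At an informed node, (1) reads
$$N(k,r)=\frac1{bK}\sum_{j\ne k}N\big(j,\,r-d(j,k)\big).\tag4$$

Let $x=x_G(b)$. Let $\psi>0$ be the Perron eigenvector of $\mathbf A(x)$, normalized so that $\max_k\psi_k=1$. Then $(bK+1)\psi_k=\sum_jx^{d(j,k)}\psi_j$. The triangle inequality for $d$ gives $\psi_k\ge x^{-D}$ for all $k$.

The function $F(k,r)=\psi_kx^{-r}$ satisfies (4). Uninformed nodes have $0\le r<D$, so $nF\le N\le nx^{2D}F$ at these nodes. By induction the same bounds hold at all nodes. Therefore
$$nx^{-R}\le\max_kN(k,R)\le nx^{2D-R}.$$
By Corollary 3, feasibility at $b=B\Lambda$ is necessary for solving complexity $H$, and feasibility at $b=B/\Lambda$ is sufficient. So $R\ge\ln n/\ln x_G(B\Lambda)$ is necessary, and $R\ge\ln n/\ln x_G(B/\Lambda)+2D$ is sufficient.

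It remains to compare these values with $x_G(B)$. The logarithm of the largest eigenvalue of $\mathbf A(e^y)$ equals
$$\max_{z\ge0,\ \|z\|_2=1}\ \ln\sum_{j\ne k}z_jz_ke^{y\,d(j,k)},$$
which is increasing and convex in $y$. (This is a special case of Kingman's theorem [Kin61].) Hence $\ln x_G(b)$ is a concave function of $\ln b$. It is positive at $b=1$, so $\ln x_G(b)/\ln b$ is nonincreasing. It follows that
$$\ln x_G(B\Lambda)\le(1+\epsilon)\ln x_G(B),\qquad \ln x_G(B/\Lambda)\ge(1-\epsilon)\ln x_G(B).\qquad∎$$

**The Two Examples.** Let $K=n=2^D$ and $B=\Lambda^2$.

For the hypercube, the largest eigenvalue is $(1+x)^D-1$. Hence $\ln x_G(B)=(2+o(1))\ln B/D$, which gives $\Theta(\log^2n/\log\log n)$ phases.

For the clique with a pendant path, the clique block of $\mathbf A(x)$ has norm at most $Kx$. The remaining entries have Frobenius norm at most $\sqrt{2DK}\,x^D$. At $x=\sqrt2$, the sum of these bounds is below $BK$. Thus $x_G(B)\ge\sqrt2$, which gives $\Theta(\log n)$ phases.

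### 5.3 Messages (Proof of Theorem 6)

Here all $p_k$ have a common value $p$. If $Kp\le1$, induction on (1) gives
$$np^{h(f)}\le N(f)\le n(Kp)^{h(f)} .$$
So the largest feasible $p$ lies between $n^{-1/h}/K$ and $n^{-1/h}$. Corollary 3 gives the first claim.

Let $r_a$ be the first round containing a node of depth at least $a$, and let $f=(k,r_{a+1})$ have depth at least $a+1$. For every $j\ne k$, the node $f_j$ lies in round $r_a$ or later. Each such agent $j$ therefore sends a message in one of the phases $r_a+1,\dots,r_{a+1}$. Depth $h$ thus requires at least $h(K-1)$ messages.

Conversely, pass a token around a ring, one message per phase. For $r\ge K-1$, the latest nodes known to the holder in round $r$ are those of the holders in rounds $r-K+1,\dots,r-1$. By induction, the holder in round $r$ has depth $\lfloor r/(K-1)\rfloor$. Let the last holder output. ∎
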